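# Statistically Secure Byzantine-Resilient Aggregation in Three Rounds at the Optimal User Threshold, with an Honest-but-Curious Federator

Claude

*Autonomous unpublished manuscript*

## Abstract

ByITFL computes a trust-weighted average of model updates with information-theoretic privacy. With $B$ Byzantine users, $T$ colluding users, $P$ dropouts and a discriminator of degree $k$, it needs at least $2B+(k+1)T+P+1$ users. We show that every aggregation rule on a finite alphabet can be computed with $2T+P+1$ users in three rounds, without a trusted third party or a broadcast channel. A round is a turn of the federator followed by a turn of the users. We assume private channels, a fixed set of $T$ colluders that contains the Byzantine users, and an honest-but-curious federator that pools its view with theirs only after the run.

Privacy against the users is perfect. Correctness and privacy against the pooled view hold up to an arbitrarily small statistical error. The cost is polynomial in the number of users and the formula size of the rule. For FLTrust, including its exact ReLU form, the number of field elements sent is linear in the model dimension. For non-degenerate FLTrust rules we prove that the number of users is optimal and that, if $B\ge1$, $T\ge2$ and $B+P\ge2$, two rounds cannot give small error for any number of users.

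## 1 Introduction

In federated learning, a federator repeatedly combines the model updates of $N$ users. The updates must stay hidden because they reveal training data. They must also be checked, because some users are Byzantine. Hidden checks usually cost interaction, and each further round makes the federator wait for slow devices and gives users another occasion to drop out.

The thesis [Th] and the paper of Xia, Hofmeister, Egger and Bitar [XHEB25] give two information-theoretically private schemes for a polynomial variant of FLTrust [CFLG21]. Theorem 1 of [Th] states that the first, ByITFL, is private and correct when
$$N\ge 2B+(k+1)(M+T-1)+P+1, \tag{1.1}$$
where $M\ge1$ is a partitioning parameter. In [XHEB25] the factor is $k+2$. The second, LoByITFL, needs $N\ge B+T+P+1$ and a trusted third party.

General multi-party computation already reaches the threshold $N\ge2T+P+1$ [RB89, FHM98]. At that threshold, however, the best round count known is four, even for $P=0$, and it comes at a cost exponential in $N$ [AKP23]. Three rounds are known only for $N>3T$ [AKP20].

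We show that an honest-but-curious federator removes both the fourth round and the exponential dependence on $N$. In the model of Section 3 we prove the following.

- **Achievability (Theorem 1).** Our scheme, TriAgg, computes any aggregation rule with statistical security in three rounds when $B\le T$ and $N\ge2T+P+1$. Its first round uses no data. It is efficient for rules with polynomial-size formulas.
- **Optimality (Theorem 2).** For non-degenerate FLTrust rules, $P+2\le N\le2T+P$ forces constant error. If $B\ge1$, $T\ge2$ and $B+P\ge2$, every two-round scheme has error above $1/(24N)$, and using the data in the last round only forces constant error.

If the Byzantine users are counted in addition to the colluders, our condition reads $N\ge2B+2T+P+1$. This follows from (1.1) for all $k,M\ge1$. For $B=T=10$, $P=0$ and $k=3$, (1.1) asks for at least 61 users. TriAgg needs 21, or 41 if the two sets are disjoint.

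We give up two things. Like LoByITFL and unlike ByITFL, TriAgg has a small error probability, and under active attack this error also enters the privacy guarantee against the federator. Its communication also exceeds that of ByITFL (Section 4.5).

The scheme rests on two ideas. First, the federator splits a secret linear query among the users. One answer to this query certifies that a sharing is consistent and also authenticates every share. Second, each multiplication triple is committed by the two users who consume it, and the user who produced it is not needed after the first round. A later dropout therefore destroys no triple.

## 2 Related Work

### 2.1 Byzantine-Resilient Secure Aggregation

BREA [SGA21] is computationally private and reveals the pairwise distances of the updates. Armadillo [MGKP25] computes validated sums in three rounds under computational assumptions. Egger and Bitar [EB25] give an information-theoretic scheme for heterogeneous data when $N>\max\{3B,2(T+B)\}$. The closest schemes are ByITFL and LoByITFL [Th, XHEB25]. We take from them the aggregation problem and the random scalar that hides the total trust score.

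### 2.2 Secret Sharing based Multi-Party Computation

Rabin and Ben-Or [RB89] obtain statistical security with an honest majority and broadcast. Fitzi, Hirt and Maurer [FHM98] add crashes, so the threshold $2T+P+1$ by itself is not new.

With broadcast and no distinguished party, two rounds are insufficient against two corruptions [GIKR02]; see [BMMR23] for a single output party. Three rounds give perfect security for $N>4T$ [ABT19]. Applebaum, Kachlon and Patra show that three rounds give statistical security for $N>3T$, that a better threshold requires four [AKP20], and that four suffice for $N>2T$ [AKP23]. Both of their protocols are exponential in $N$. With computational commitments they reach three rounds beyond $T=N/3$ [AKP22].

When the federator relays broadcasts, each round of these protocols costs one of our rounds. Our result does not contradict [AKP20], and it does not settle the efficiency question of [AKP23] in their model. We use the fact that the federator follows the protocol, keeps secret coins and speaks between the users' turns.

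We use several known tools:

- information checking [RB89] and linear authentication codes [BDOZ11];
- multiplication triples [Bea91], dealt by several helpers and combined by interpolation [Bea97, HIKN08];
- sacrificing one correlation to test another [DPSZ12];
- line-point zero knowledge [DIO21];
- reduction from degree three to degree two [ABT19, LLW20].

Our contribution is the two-round authenticated sharing, its use at the exact threshold with dropouts, and the matching round bound. The hybrid argument in that bound is in the tradition of [GIKR02]. The threshold converse adapts the classical impossibility of a private OR [CK91].

## 3 System Model and Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mathbb F=\mathbb F_p$ for a prime $p>N$. Total variation distance is denoted by $\mathrm{TV}$.

### 3.1 System Model

There are $N$ users and one federator, connected pairwise by private, authenticated, synchronous channels. They share no randomness in advance. In a **round**, the federator first sends messages to the users. The users then send messages to each other and to the federator.

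We consider one training iteration. User $i$ holds an update $x_i$ from a finite set $\mathcal X$. An **aggregation rule** is a public function $\mathrm{AGG}$ on $(\mathcal X\cup\{\bot\})^N$, where $\bot$ marks an absent update. After the last round the federator outputs a value $\mathrm{OUT}$.

### 3.2 Preliminaries

#### 3.2.1 FLTrust

Let $\mathcal X=\{-q,\dots,q\}^d$ with $q\ge2$, and let $\bar g_0\in\mathcal X$ be the federator's public update. An update $x$ is admissible if $|\|x\|^2-q^2|$ is below a fixed tolerance, which is at most $q^2$. Its trust score is $\mathrm{TS}(x)=h(\langle\bar g_0,x\rangle)$ if it is admissible and $0$ otherwise. The discriminator $h$ is ReLU or a polynomial of degree $k$, scaled to have integer coefficients. For ReLU we set $k=1$. Put
$$z(x)=\mathrm{TS}(x)\cdot(1,x),\qquad z(\bot)=0,\qquad(\Sigma_1,\Sigma_2)=\sum_i z(x_i).$$
The **FLTrust rule** returns the subspace of $\mathbb Q^{d+1}$ spanned by $(\Sigma_1,\Sigma_2)$. For $\Sigma_1\ne0$ this is equivalent to the quotient $\Sigma_2/\Sigma_1$ computed by ByITFL.

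#### 3.2.2 Lines and Their Shares

A **line** is a polynomial $W(Y)=wY+w'$ over $\mathbb F$, identified with a vector in $\mathbb F^2$. It stores its **slope** $w$. Its **tag** under a key $\alpha$ is $W(\alpha)$.

A **sharing** of $W$ is a polynomial $f(X,Y)$ with $\deg_Xf\le T$, $\deg_Yf\le1$ and $f(0,Y)=W(Y)$. The share of user $j$ is the line $f(j,Y)$. The lines at any $T+1$ values of $X$ determine $f$. In a uniformly random sharing of $W$, any $T$ shares are uniform and independent.

#### 3.2.3 Randomizing Polynomials

We use the following result of Ishai and Kushilevitz [IK02].

**Fact 1.** Suppose the output bits of a function $F$ on bit strings have Boolean formulas of total size $L$. Over any prime field there is a vector $\widehat F(x,r)$ of $\mathrm{poly}(L)$ polynomials of degree at most three, with $\mathrm{poly}(L)$ auxiliary variables $r$, such that:

1. for every $r$, the value $F(x)$ is efficiently computable from $\widehat F(x,r)$;
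2. for uniform $r$, the distribution of $\widehat F(x,r)$ depends only on $F(x)$.

### 3.3 Threat Model and Defense Goals

A computationally unbounded adversary fixes sets $\mathcal B\subseteq\mathcal T\subseteq[N]$ with $|\mathcal B|\le B$ and $|\mathcal T|\le T$. It sees the inputs and coins of the users in $\mathcal T$ and all messages addressed to them. The **Byzantine** users $\mathcal B$ act arbitrarily and may speak last in each round. The adversary may also make up to $P$ users outside $\mathcal B$ **drop out**, each being silent from a round of its choice onward. Users outside $\mathcal T$ are **honest**.

As in [XHEB25], the federator follows the protocol and does not help the attack by leaking its secrets, but it may collude to learn about the honest users. We model this by letting the federator and the adversary pool their views, coins included, after the run; compare [AOP20]. The pooled view is denoted by $\mathrm{VIEW}$.

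A **substitution** $\sigma$ replaces the inputs of some Byzantine users by fixed elements of $\mathcal X\cup\{\bot\}$, and the inputs of at most $P$ other users by $\bot$. It turns $x=(x_1,\dots,x_N)$ into $x^\sigma$.

**Definition 1.** A scheme is **$\varepsilon$-secure** if for every adversary there are

- a map $\mathrm{Ext}$ from pooled views to substitutions, which outside $\mathcal B$ affects only users that dropped out in that run, and
- a simulator that receives $x_{\mathcal T}$, chooses $\sigma$, receives $\mathrm{AGG}(x^\sigma)$ and outputs $\mathrm{SIM}$,

such that for all $x$,
$$\mathrm{TV}\big((\mathrm{Ext}(\mathrm{VIEW}),\mathrm{VIEW},\mathrm{OUT}),\ (\sigma,\mathrm{SIM},\mathrm{AGG}(x^\sigma))\big)\le\varepsilon .$$
It is **perfectly private against users** if the distribution of the adversary's own view depends on $x$ only through $x_{\mathcal T}$.

Thus, up to error $\varepsilon$, the run defines the Byzantine updates, the federator obtains the corresponding aggregate, and nothing else is revealed. The definition covers every pair of adversary and input, so correctness also holds against Byzantine users who know all the data.

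## 4 Main Result

In Sections 4.1 to 4.3 we assume $T\ge1$, $B\le T$ and $N\ge2T+P+1$. We describe TriAgg for a **quadratic task**, which consists of the following public data.

- Each user has at most $G$ variables in $\mathbb F$, subject to at most $G$ constraints $\ell_1\ell_2=\ell_3$, where $\ell_1,\ell_2,\ell_3$ are affine forms in that user's variables. Non-Byzantine users hold satisfying values.
- There is a list of products $y_1y_2$ of two variables. Each user owns at most $\Pi$ of the factors, counted with repetition.
- For each $S\subseteq[N]$ there is a list $\Phi_S$ of at most $G$ outputs. Each is an affine function of the variables of the users in $S$ and of listed products of those variables.

The federator will select $S$ and learn the value of $\Phi_S$.

### 4.1 TriAgg

Each user commits to $O(G+N\Pi)$ lines, called its **items**, and is their **owner**. They are:

- one line for each of its variables;
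- for each factor it owns and each user $j$, three lines **supplied** by $j$;
- $G+2N\Pi$ proof lines.

All random choices are independent across items, except for the key $\alpha$ and the lines related by (4.1). We suppress the item index. A missing or malformed message between users is read as zero.

**A. Dealing of Pads (round 1).** For each listed product, each user $j$ draws six lines uniformly subject to
$$A_1A_2=Y(C_1+C_2)+R_1+R_2. \tag{4.1}$$
The lines $A_n,C_n,R_n$ are those it supplies to the owner of the factor $y_n$, for $n=1,2$.

For each item, each user $j$ forms $u_j\in\mathbb F^4$. The first two entries are a uniform **pad**. The last two are the supplied line if $j$ supplies this item, and zero otherwise. It draws uniform $\Theta_j\in\mathbb F^{(T+2)\times4}$, $\theta_j\in\mathbb F^{1\times4}$, $\mu_j\in\mathbb F^{T+2}$ and $\nu_j\in\mathbb F$. It sends $(u_j,\mu_j,\nu_j)$ to the owner, and it sends
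$$\Theta_j,\qquad\theta_j,\qquad\varphi_j=\Theta_ju_j+\mu_j,\qquad\psi_j=\theta_ju_j+\nu_j$$
to the federator.

**B. The Hidden Query (round 2, federator).** Let $K$ be the set of users that sent the federator a well-formed message. All other users, and the items they own or supply, are ignored from now on. Put $t=\lfloor(|K|-1)/2\rfloor$. The federator draws one uniform key $\alpha\in\mathbb F$.

For an item and a sharing $f$ of any line, define $s=(s_j)_{j\in K}\in(\mathbb F^4)^K$ by
$$s_j=\begin{cases}(f(j,Y),\,f(0,Y))&\text{if $j$ supplies the item,}\\(f(j,Y),\,0)&\text{otherwise.}\end{cases}$$
These vectors form a linear space $V$, and $s$ determines $f$ because $|K|\ge T+1$.

The federator draws a uniform $\gamma\in\mathbb F^{T+1}$. Identifying $f(X,\alpha)$ with its coefficient vector, it defines a linear map $\Lambda:V\to\mathbb F^{T+2}$ by
$$\Lambda(s)=\big(f(X,\alpha),\ \langle\gamma,f(X,\alpha)\rangle\big).$$
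It draws matrices $\Delta_j\in\mathbb F^{(T+2)\times4}$, $j\in K$, uniformly subject to
$$\sum_{j\in K}\Delta_js_j=\Lambda(s)\qquad\text{for all }s\in V. \tag{4.2}$$
It also draws uniform rows $\rho_j\in\mathbb F^{1\times(T+2)}$. It sends the owner $K$ and, for each $j\in K$,
$$\Delta_j-\Theta_j,\qquad\rho_j,\qquad\rho_j\Theta_j+\theta_j,\qquad\rho_j\varphi_j+\psi_j.$$

**C. Sharing of the Variables (round 2, users).** The owner tests whether
$$\rho_j\varphi_j+\psi_j=(\rho_j\Theta_j+\theta_j)u_j+\rho_j\mu_j+\nu_j. \tag{4.3}$$
If this fails for any of its items, it **complains** about $j$. A complaint resets $u_j$, $\mu_j$ and $\varphi_j$ to zero for all items of that owner, so the lines supplied by $j$ become zero. Each party applies the reset when it learns of the complaint.

For each variable, the owner takes a line with that slope and a uniform constant term. For a factor $y_n$, let $a_{n,j}$ and $c_{n,j}$ be the slopes of its items $A_n$ and $C_n$ supplied by $j$. The owner draws a uniform polynomial $\xi_n$ of degree at most $t$ with $\xi_n(0)=y_n$, and sets
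$$\delta_{n,j}=\xi_n(j)-a_{n,j},\qquad j\in K.$$
For each factor it adds the following constraints on the slopes, treating the $\delta_{n,j}$ as constants:

1. $y_n$ and the numbers $\delta_{n,j}+a_{n,j}$ are the values at $0$ and at $j\in K$ of a polynomial of degree at most $t$;
2. $a_{n,j}=0$ for every $j$ it complains about.

These are at most $2N$ affine equations, written in a fixed way in the form $0\cdot0=\ell_3$. Trivial constraints bring the total to $G+2N\Pi$.

For a constraint $\ell_1\ell_2=\ell_3$, form lines $L_1,L_2,L_3$ by replacing each slope by its line and the constant $1$ by $Y$. The proof line is
$$R=L_1L_2-YL_3. \tag{4.4}$$
The right side has degree at most one exactly when the constraint holds.

Finally, for each item the owner draws a uniform sharing and forms its vector $s\in V$. It sends the federator its complaints, all $\delta_{n,j}$, and for each item
$$e_j=s_j-u_j\quad(j\in K),\qquad\omega=\sum_{j\in K}\big((\Delta_j-\Theta_j)u_j-\mu_j\big).$$
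The last two entries of $e_j$ are not transmitted and are always taken to be zero.

**D. Validation (round 3, federator).** For each item the federator computes
$$(\tau,\tau^*)=\omega+\sum_{j\in K}(\varphi_j+\Delta_je_j)\in\mathbb F^{T+1}\times\mathbb F. \tag{4.5}$$
If the owner follows the protocol and $\varphi_j=\Theta_ju_j+\mu_j$ for all $j$, this equals $\sum_j\Delta_js_j=\Lambda(s)$. The federator reads $\tau$ as a polynomial in $X$ and takes $\tau(0)$ as the tag of the item.

Let $S$ consist of the users that sent a well-formed message and pass two tests:

- $\tau^*=\langle\gamma,\tau\rangle$ for each of their items;
- their tags satisfy each identity (4.4) at $Y=\alpha$.

Consider a listed product whose owners are in $S$. A user $j\in K$ is **void** for it if one of the owners complained about $j$. Otherwise $j$ is **good** if the six tags satisfy (4.1) at $Y=\alpha$, and **bad** if they do not. Let $\kappa_j$ be the Lagrange coefficients for evaluating at $0$ from the points of $K$. Since $2t<|K|$, constraint 1 gives
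$$y_1y_2=\sum_{j\in K}\kappa_j\big(\delta_{1,j}\delta_{2,j}+\delta_{1,j}a_{2,j}+\delta_{2,j}a_{1,j}+a_{1,j}a_{2,j}\big). \tag{4.6}$$
The federator replaces $a_{1,j}a_{2,j}$ by $0$ for void $j$ and by $c_{1,j}+c_{2,j}$ for good $j$. Each output in $\Phi_S$ becomes a known constant, plus a linear form in the slopes, plus a linear combination of products $a_{1,j}a_{2,j}$ with $j$ bad. The **requested forms** are these linear forms, together with $a_{1,j}$ and $a_{2,j}$ whenever $j$ is bad.

The federator sends each user $l\in K$ the set $S$, the complaints, the $\delta_{n,j}$, the classification, and the vector $e_l$ of each item owned in $S$.

**E. Secure Aggregation (round 3, users).** User $l$ takes the first two entries of $u_l+e_l$ as its share of an item. For each requested form it sends the federator the corresponding combination of its shares. The federator accepts this line if its value at $\alpha$ equals the same combination of the values $\tau(l)$. It interpolates the slopes of $T+1$ accepted lines at $X=0$ to obtain the value of the form, and then computes $\Phi_S$.

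### 4.2 Aggregation Rules as Quadratic Tasks

A **joint value** is a sum, over the users in $S$, of one fresh unconstrained variable per user. Non-Byzantine users choose these variables uniformly.

**FLTrust.** The variables of user $i$ are $x_i$, $z(x_i)$, auxiliary values, and its contribution $\lambda_i$ to a joint value $\lambda$. Bit decomposition enforces $x_i\in\mathcal X$ with $O(d\log q)$ constraints. The squared norm needs $d$ more. The admissibility test and the sign of $\langle\bar g_0,x_i\rangle$ need $O(\log(dq))$, again by bit decomposition. Evaluating $h$ and $z$ needs $O(k+d)$. We take $p>\max\{16dq^2,2U^2\}$, where $U\ge1$ bounds the absolute values of the entries of every possible $(\Sigma_1,\Sigma_2)$. The comparisons then do not wrap around.

We list the product of each $\lambda_j$ with each entry of each $z(x_i)$, and set
$$\Phi_S=\lambda\sum_{i\in S}z(x_i).$$
Thus $G=O(d\log q+k)$ and $\Pi=O(dN)$.

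Two integer vectors with entries bounded by $U$ span the same space modulo $p$ exactly when they do over $\mathbb Q$, since their entries and $2\times2$ minors are smaller than $p$ in absolute value. For $\lambda\ne0$ the federator therefore recovers the aggregate by rational reconstruction. For uniform $\lambda$, the vector $\Phi_S$ is uniform in the span modulo $p$, so its distribution depends only on the aggregate.

**An arbitrary rule.** Encode $\mathcal X\cup\{\bot\}$ by bit strings of a fixed length so that every string denotes an element. Each user has its bits as variables, with constraints $v\cdot v=v$. For users outside $S$ we substitute a string for $\bot$. Apply Fact 1 to $\mathrm{AGG}$, with joint values for $r$.

It remains to remove the cubic terms $vv'v''$, whose factors are affine forms. For each such term, each user $j$ has variables $a_j,b_j,c_j$ with the constraint $a_jb_j=c_j$, and chooses $a_j,b_j$ uniformly. Let $\xi$ and $\zeta$ be polynomials of degree at most $t'=\lfloor(|S|-1)/2\rfloor$ with constant terms $v$ and $v'$ and joint values as their other coefficients. With further joint values $m_j,m_j'$, add for each $j\in S$ the outputs
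$$\pi_j=\xi(j)-a_j,\qquad\pi_j'=\zeta(j)-b_j,\qquad\chi_j=\zeta(j)v''-m_j,\qquad\chi_j'=a_jv''-m_j'. \tag{4.7}$$
We have $\xi(j)\zeta(j)=c_j+\pi_j\zeta(j)+\pi_j'a_j$. With the Lagrange coefficients $\kappa_j'$ of $S$, it follows that
$$vv'v''=\sum_{j\in S}\kappa_j'\big(c_jv''+\pi_jm_j+\pi_j'm_j'\big)+\sum_{j\in S}\kappa_j'\big(\pi_j\chi_j+\pi_j'\chi_j'\big). \tag{4.8}$$
The first sum is quadratic in the variables and takes the place of the cubic term. The federator computes the second sum from (4.7) and adds it back. Listing all products of two variables gives a quadratic task with $G,\Pi=\mathrm{poly}(N,L)$.

### 4.3 Theoretical Analysis of TriAgg

**Theorem 1.** *In the model of Section 3, let $T\ge1$, $B\le T$, $N\ge2T+P+1$ and $\varepsilon>0$. For every aggregation rule and every sufficiently large prime $p$, TriAgg takes three rounds, the first of which is independent of the inputs, and guarantees*

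1. *perfect privacy against users, under every attack;*
2. *$\varepsilon$-security according to Definition 1;*
3. *exact simulation of the pooled view if no user deviates other than by dropping out.*

At least $N-T-P\ge T+1$ honest users never drop out. Hence $H=K\setminus\mathcal T$ satisfies
$$|H|\ge T+1,\qquad|K\cap\mathcal T|\le t. \tag{4.9}$$

The **early view** is the pooled view without the third-round messages of the honest users. Fix $\mathcal T^+\supseteq\mathcal T$ of size $T$. Let $\mathcal V$ consist of the early view and the shares $f(l,Y)$, $l\in\mathcal T^+$, of all items shared by honest owners.

**Lemma 1 (Privacy).** *The distribution of $\mathcal V$ is the same for all satisfying values of the honest users' variables.*

*Proof.* Condition on the coins of the federator, the adversary and the users in $\mathcal T$, and on all first-round messages to the federator and to $\mathcal T$. None of these depends on honest variables. They fix $K$, $\alpha$, the federator's second-round messages, and the set of honest users who speak in round 2. They also fix the complaints of honest owners, since (4.3) holds for honest $j$ and involves only known values for $j\in\mathcal T$.

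If both $j$ and the owner are honest, $\mu_j$ and $\nu_j$ make $(\varphi_j,\psi_j)$ independent of $u_j$. So the pads between honest users remain uniform. The six lines of an honest $j$ remain uniform subject to (4.1) and to any triple delivered to an owner in $\mathcal T$.

We first expose the values $W(\alpha)$ of the honest owners' items, and their $\delta_{n,j}$.

- For a variable, $W(\alpha)$ is uniform because of the constant term.
- Lines supplied by $j\in K\cap\mathcal T$ are fixed. The corresponding $\delta_{n,j}$ are uniform and independent, because by (4.9) they involve at most $t$ evaluations of $\xi_n$.
- Let $j$ be honest. Equation (4.1) has exactly one solution for each choice of $A_1,A_2,C_2,R_2$ and the constant term of $C_1$. Hence, given $(A_2,C_2,R_2)$, the values $a_{1,j},A_1(\alpha),C_1(\alpha)$ are uniform and independent. The same holds with the indices exchanged. If both owners are honest, then $a_{2,j},A_2(\alpha),C_2(\alpha),R_2(\alpha)$ are uniform and independent as well. In each case the one remaining tag follows from (4.1) at $Y=\alpha$, and each $\delta_{n,j}$ of an honest owner is masked by a uniform $a_{n,j}$ independent of these six tags.
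- The tags of the proof lines follow from the values above by (4.4).

The joint distribution of these values does not involve the honest variables.

Next, given all the lines, the shares at $\mathcal T^+$ are uniform and independent. Together with $W(\alpha)$ they determine $f(X,\alpha)$ and hence $\Lambda(s)$. They also determine $e_j$ for $j\in K\cap\mathcal T$. For $j\in H$, the transmitted part of $e_j$ is uniform, since its pad has not been used so far. Finally,
$$\omega=\Lambda(s)-\sum_{j\in K}(\Theta_ju_j+\mu_j+\Delta_je_j),$$
where $\Theta_ju_j+\mu_j$ equals $\varphi_j$ for $j\in H$ and is known for $j\in\mathcal T$.

This generates all second-round messages of honest users without their variables. The rest of $\mathcal V$ is a function of what has been generated. ∎

Let $V_H$ be the projection of $V$ to the positions in $H$.

**Lemma 2.** *Fix $K$, an item, $\alpha$ and $\gamma$. The matrices $(\Delta_j)_{j\in K\cap\mathcal T}$ are uniform. Given them, $\sum_{j\in H}\Delta_j\hat s_j$ is uniform in $\mathbb F^{T+2}$ for every fixed $\hat s\in(\mathbb F^4)^H\setminus V_H$.*

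*Proof.* By (4.9) the projection $V\to V_H$ is a bijection. For any choice of the matrices at $K\cap\mathcal T$, condition (4.2) therefore prescribes the map $\hat s\mapsto\sum_{j\in H}\Delta_j\hat s_j$ on $V_H$ and leaves it free on a complement of $V_H$. The number of completions does not depend on the choice. Both claims follow. ∎

**Lemma 3 (Byzantine-resilience).** *There is an event $\mathcal E$, determined by the early view, with $\Pr[\mathcal E]\ge1-\eta$ and $\eta=O(N^2(G+N\Pi)/p)$, on which the following hold.*

*(a) $S$ contains every non-Byzantine user that has not dropped out. The early view determines satisfying values for the variables of the Byzantine users in $S$.*

*(b) The federator obtains $\Phi_S$, evaluated at these values and the true values of the other users in $S$.*

*(c) The pooled view is a function of $\mathcal V$ and this value of $\Phi_S$.*

*If no user deviates other than by dropping out, $\mathcal E$ is certain.*

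*Proof.* Let $\mathcal W$ consist of

- the adversary's coins;
- all users' variables and coins, except $\Theta_j,\theta_j$ for honest $j$;
- the federator's second-round messages;
- all $\Delta_j$ with $j\in K\cap\mathcal T$.

The users' second-round messages are functions of $\mathcal W$. For $j\in H$, the pair $(\Delta_j-\Theta_j,\ \rho_j\Theta_j+\theta_j)$ is uniform whatever $\Delta_j$ and $\rho_j$ are, and $\rho_j\varphi_j+\psi_j$ is then given by (4.3). By Lemma 2, conditioning on $\mathcal W$ thus leaves $\alpha$ and all $\gamma$ uniform and independent, and leaves the remaining $\Delta_j$ uniform subject to (4.2).

Consider an item whose owner sent a well-formed message, and put $\hat s_j=u_j+e_j$ for $j\in H$. For these $j$, with or without a complaint,
$$\varphi_j+\Delta_je_j=\Delta_j\hat s_j-(\Delta_j-\Theta_j)u_j+\mu_j.$$
So (4.5) equals $\sum_{j\in H}\Delta_j\hat s_j$ plus a function of $\mathcal W$. If $\hat s\in V_H$, let $s\in V$ be its extension and $f$ the corresponding sharing. Then (4.2) gives
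$$(\tau,\tau^*)=\Lambda(s)+(\beta,\beta^*),$$
where $(\beta,\beta^*)$ is a function of $\mathcal W$.

Call the item **sound** if $\hat s\in V_H$ and $(\beta,\beta^*)=0$. Its **committed line** is then $f(0,Y)$. A sound item passes the test $\tau^*=\langle\gamma,\tau\rangle$ and has $\tau=f(X,\alpha)$. The share that a user $l\in H$ computes for it is $f(l,Y)$. If its supplier is in $H$, its committed line is the supplied one (zero after a complaint), because the last two entries of $e_j$ vanish.

Let $\mathcal E$ be the event that none of the following failures occurs.

*F1. A non-Byzantine owner makes no complaint about $j$, although $\varphi_j\ne\Theta_ju_j+\mu_j$ for one of its items.* Test (4.3) reads $\rho_j(\varphi_j-\Theta_ju_j-\mu_j)=\theta_ju_j+\nu_j-\psi_j$. Since $\rho_j$ is drawn after round 1, each instance has probability at most $1/p$.

*F2. An unsound item passes its test.* If $\hat s\notin V_H$, then $(\tau,\tau^*)$ is uniform given $\mathcal W,\alpha,\gamma$ by Lemma 2. Otherwise passing means $\beta^*=\langle\gamma,\beta\rangle$ for a nonzero $(\beta,\beta^*)$ independent of $\gamma$. In both cases the probability is at most $1/p$.

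*F3. An identity (4.1) or (4.4) among sound items is false for the committed lines but holds at $Y=\alpha$.* The lines are functions of $\mathcal W$ and the identity has degree at most two. The probability is at most $2/p$.

*F4. None of F1 to F3 occurs, but a wrong line is accepted in Step E.* Outside F2 and F3, the federator's third-round message equals the one obtained by deciding soundness and the identities exactly. That message and the users' replies to it are functions of $\mathcal W$. A wrong line agrees with the right one at $\alpha$ with probability at most $1/p$.

There are $O(N^2(G+N\Pi))$ instances in total, which gives $\eta$. None can occur if no user deviates.

We check that the early view determines $\mathcal E$. Failure F1 concerns only complaints and messages from $\mathcal B$. Outside F1, the remark after (4.5) shows that every item of a non-Byzantine owner is sound, with the sharing that the owner drew. For owners in $\mathcal T$, the early view contains every $\hat s_j$, so it determines soundness and the sharings. Identity (4.1) is tested only when there is no complaint. Among sound items it is then true if $j\in H$, and all six lines are known if $j\in\mathcal T$. Only users in $\mathcal T$ can send wrong lines in Step E, and their correct shares are known.

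Now assume $\mathcal E$. Non-Byzantine users who speak in round 2 pass all tests. For Byzantine users in $S$, take the slopes of their committed lines. These satisfy all constraints by (4.4), which proves (a).

Constraint 1 gives (4.6). Constraint 2 gives $a_{1,j}a_{2,j}=0$ for void $j$. The coefficient of $Y^2$ in (4.1) gives $a_{1,j}a_{2,j}=c_{1,j}+c_{2,j}$ for good $j$. In Step E at least $T+1$ honest replies are accepted, and no wrong reply is. This proves (b).

A bad $j$ lies in $\mathcal T$, so $\mathcal V$ determines $a_{1,j}$ and $a_{2,j}$. Hence $\mathcal V$ and $\Phi_S$ determine the value of every requested form. Let $f$ be the corresponding combination of sharings. We know the slope of $f(0,Y)$ and its value at $\alpha$, so we know this line. We also know $f(l,Y)$ for the $T$ points $l\in\mathcal T^+$. These lines determine $f$ and therefore all honest replies, which proves (c). ∎

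*Proof of Theorem 1.* The adversary's own view is a function of $\mathcal V$, so Lemma 1 gives part 1.

On $\mathcal E$, let $\mathrm{Ext}$ assign $\bot$ to the users outside $S$, and assign to the Byzantine users in $S$ the updates given by Lemma 3(a). Off $\mathcal E$, let it change nothing. Denote this substitution by $\sigma$.

We claim that, given a value of $\mathcal V$ in $\mathcal E$, the distribution of $\Phi_S$ depends on the honest inputs only through $\mathrm{AGG}(x^\sigma)$. By Lemma 1, the random variables of the honest users are independent of $\mathcal V$. The set $S$ contains at least $T+1$ honest users. So all joint values are uniform and independent given $\mathcal V$, and $|S\cap\mathcal T|\le t'$. For FLTrust the claim follows from Section 4.2.

For an arbitrary rule, condition also on $r$. The outputs (4.7) are then uniform and independent:

- for $j\in S\cap\mathcal T$, the values $\pi_j,\pi_j'$ are masked by the coefficients of $\xi$ and $\zeta$;
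- for honest $j$, they are masked by $a_j$ and $b_j$;
- the values $\chi_j,\chi_j'$ are masked by $m_j,m_j'$.

By (4.8), the other outputs are determined by these and by the value of the encoding in Fact 1. Fact 1 now gives the claim.

The simulator samples $\mathcal V$ by running the scheme with arbitrary honest inputs, which is exact by Lemma 1. On $\mathcal E$ it submits $\sigma$, samples $\Phi_S$ from the aggregate it receives, and completes the view by Lemma 3(c). On $\mathcal E$ this reproduces the real distribution, which proves part 3. By Lemma 3(b), $\mathrm{OUT}=\mathrm{AGG}(x^\sigma)$ on $\mathcal E$, unless $\lambda=0$ in the FLTrust task. The total error is at most $\eta+1/p$. Since $G$ and $\Pi$ do not depend on $p$, part 2 follows. ∎

### 4.4 Optimality

Call an FLTrust rule **non-degenerate** if there are two distinct updates $a,b$ whose scores exceed $2\max_x(-\mathrm{TS}(x))$. The zero update $o$ has score $0$, so both scores are positive. For ReLU the condition only asks for two updates with positive score. Write $\langle a\rangle$ for the span of $z(a)$, and note that $\langle a\rangle\ne\langle b\rangle$.

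**Theorem 2.** *Consider an $\varepsilon$-secure scheme for a non-degenerate FLTrust rule in the model of Section 3, with $N\ge P+2$.*

1. *If $N\le2T+P$, then $\varepsilon>1/14$, whatever the number of rounds.*

*Suppose in addition that $B\ge1$, $T\ge2$ and $B+P\ge2$.*

2. *If the scheme has at most two rounds, then $\varepsilon>1/(24N)$.*
3. *If the users read their inputs only in the last round, then $\varepsilon\ge1/14$.*

*Proof of Theorem 2.* Fix an adversary and inputs $x,\tilde x$ that agree on $\mathcal T$. The simulator's $\sigma$ has the same distribution for both. Given $\sigma$, the two simulated triples in Definition 1 are identically distributed if the aggregates agree, and have disjoint supports otherwise. The real triple is a function of $\mathrm{VIEW}$ and contains it. Therefore
$$\Big|\mathrm{TV}\big(\mathrm{VIEW}(x),\mathrm{VIEW}(\tilde x)\big)-\Pr_\sigma\big[\mathrm{AGG}(x^\sigma)\ne\mathrm{AGG}(\tilde x^\sigma)\big]\Big|\le2\varepsilon. \tag{4.10}$$
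Suppose nobody is Byzantine and only a fixed set of users holding $o$ drops out. Then $\sigma$ affects only those users, except with probability $\varepsilon$. In such runs the output is correct except with probability $\varepsilon$, and inputs that agree on $\mathcal T$ and have equal aggregates give views within distance $3\varepsilon$.

*(Threshold)* Let $P$ users hold $o$ and drop out at the start. Split the others into two nonempty groups of size at most $T$. One member of the first group holds $u\in\{o,a\}$, one member of the second holds $v\in\{o,a\}$, and everyone else holds $o$. Let $Q_{uv}$ be the joint distribution of the federator's view and the messages between the groups.

Taking each group in turn as $\mathcal T$ shows that $Q_{ao}$ and $Q_{oa}$ are both within $3\varepsilon$ of $Q_{aa}$. Since the parties' coins are independent, the probability of each transcript is a function of $u$ times a function of $v$. Thus $Q_{oo}Q_{aa}=Q_{ao}Q_{oa}$ pointwise, and
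$$1-6\varepsilon\le\sum\sqrt{Q_{ao}Q_{oa}}=\sum\sqrt{Q_{oo}Q_{aa}}\le2\sqrt\varepsilon.$$
The last step applies Cauchy–Schwarz to the event $\mathrm{OUT}=\langle a\rangle$ and to its complement. The inequality fails for $\varepsilon\le1/14$, which proves part 1. From now on we may assume $N\ge2T+P+1$.

*(Silence in the last round)* Let $x=(a,o,\dots,o)$ and $\mathcal T=\{1,j\}$. Consider two adversaries that act identically before the last round. In the last round, under either adversary, each of users $1$ and $j$ either sends its prescribed messages or is silent. We claim that
$$\text{their probabilities of }\mathrm{OUT}=\langle a\rangle\text{ differ by at most }6\varepsilon. \tag{4.11}$$

Let $\tilde x$ agree with $x$ on $\mathcal T$ and equal $a$ elsewhere. For a substitution $\sigma$, let $z^*$ be the total contribution of users $1$ and $j$. The two aggregates are the spans of $z^*$ and of $z^*+nz(a)$, where $n\ge N-2-P\ge1$. By non-degeneracy the second vector has a positive first entry. So the spans agree exactly when $z^*$ spans $\langle a\rangle$.

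By (4.10) and Definition 1, the probability of $\mathrm{OUT}=\langle a\rangle$ on input $x$ is therefore within $3\varepsilon$ of
$$1-\mathrm{TV}\big(\mathrm{VIEW}(x),\mathrm{VIEW}(\tilde x)\big).$$
This quantity is the same for both adversaries, because withheld messages can be computed from the pooled view. This proves (4.11). The same claim holds for $b$.

*(Two rounds)* Let $E_0$ be the run without faults. For $1\le m\le N$, let $E_m$ be the run in which user 1 withholds its first-round messages to users $2,\dots,m$ and is silent in round 2. Let $p_m$ be the probability of $\mathrm{OUT}=\langle a\rangle$ in $E_m$ on input $x$. Then $p_0\ge1-\varepsilon$, and $|p_1-p_0|\le6\varepsilon$ by (4.11).

For $j\ge2$, modify $E_{j-1}$ and $E_j$ by silencing user $j$ in round 2, either as a dropout or as a second Byzantine user. By (4.11), each probability changes by at most $6\varepsilon$. The two modified runs differ only in what user $j$ receives, so they give the federator the same view. Hence $|p_j-p_{j-1}|\le12\varepsilon$, and
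$$p_N\ge1-12N\varepsilon+5\varepsilon.$$
Likewise, if user 1 holds $b$, then $E_N$ outputs $\langle b\rangle$ with at least this probability.

In $E_N$ the output depends on $x_1$ only through the pair formed by the federator's coins and the first message of user 1 to the federator. The distribution of this pair depends on no other input. The fault-free runs on $(a,b,o,\dots,o)$ and $(b,a,o,\dots,o)$ have equal aggregates. Taking $\mathcal T=\emptyset$, we see that the distributions of the pair for $x_1=a$ and $x_1=b$ are within $3\varepsilon$. Therefore
$$2(1-12N\varepsilon+5\varepsilon)\le1+3\varepsilon,$$
which gives $\varepsilon>1/(24N)$.

*(Inputs in the last round only)* Silence user 1 in the last round and let everyone else hold $o$. The output is now independent of $x_1$. By (4.11), it equals $\langle x_1\rangle$ with probability at least $1-7\varepsilon$ for both $x_1=a$ and $x_1=b$. Hence $\varepsilon\ge1/14$. ∎

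### 4.5 Complexity Analysis

**Proposition 1.** *In TriAgg each user sends and receives $O(TN(G+N\Pi))$ field elements, and the federator at most $N$ times as many. Computation is polynomial in $N$, $G$, $\Pi$ and $\log p$. In particular:*

1. *for FLTrust, each user communicates $O\big(TN(dN^2+d\log q+k)\big)$ field elements, and $\log p=O(\log(kdqNU/\varepsilon))$ suffices;*
2. *for a rule of formula size $L$, the total cost is $\mathrm{poly}(N,L,\log(1/\varepsilon))$.*

*Proof.* Each user owns $O(G+N\Pi)$ items, and each pair of an item and a user accounts for $O(T)$ field elements. The remaining third-round traffic is $O(G+N^2+N^2\Pi)$ per user. This is within the bound because we may take $\Pi\ge1$. Local work consists of field arithmetic and linear algebra. Now insert the values of $G$ and $\Pi$ from Section 4.2 and require $\eta+1/p\le\varepsilon$. ∎

Krum and the coordinate-wise median on quantized updates have polynomial-size formulas. They consist of a constant number of layers of sums, products, comparisons and sorting, each computable in logarithmic depth.

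ByITFL sends $O(dN^3/M+N^4)$ field elements per user [XHEB25]. Our term $TdN^3$ exceeds its leading term by a factor $TM$, and our federator carries much more traffic. Table 4.1 summarizes the comparison.

**Table 4.1.** Information-theoretic schemes with $B\le T$. The three general protocols assume broadcast and are listed for $P=0$.

| Scheme | Users | Rounds | Trusted party | Error | Cost in $N$ |
|---|---|---|---|---|---|
| ByITFL [Th] | (1.1) | not specified | no | zero | polynomial |
| LoByITFL [Th] | $B+T+P+1$ | not specified | yes | small | polynomial |
| [ABT19] | $4T+1$ | 3 | no | zero | polynomial |
| [AKP20] | $3T+1$ | 3 | no | small | exponential |
| [AKP23] | $2T+1$ | 4 | no | small | exponential |
| TriAgg | $2T+P+1$ | 3 | no | small | polynomial |

## 5 Conclusion

With an honest-but-curious federator and private channels, three rounds and $2T+P+1$ users suffice for statistically secure Byzantine-resilient aggregation under any rule. For non-degenerate FLTrust rules with $B\ge1$, $T\ge2$ and $B+P\ge2$, neither number can be lowered. It remains open whether three rounds at this threshold are possible with close to $d$ field elements per user.
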